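# How Many Features Does Minimax Sparse Logistic Regression Select?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimax sparse logistic regression (MSLR) scales the features by weights in $[0,1]$ of total at most $r$, and the budget $r$ is meant to control the number of selected features. We determine what it selects among very many Gaussian noise features. For a fixed budget, the weights have an explicit limit law: break a stick of length $r$ at a binomial number of uniform points, and chop each piece into unit lengths and a remainder. For $n$ examples with $n$ large, the number of selected features is asymptotic to $np/(1-e^{-np/r})$, where $p$ is explicit and tends to one when the tradeoff parameter is fixed. A finite-sample form of this law holds for arbitrary labels, informative features and tradeoff parameters. As consequences, we obtain the limiting probability that MSLR solves the $\ell_0$-constrained problem, and show that its cutting plane algorithm can need $(1-o(1))n$ cuts regardless of $r$.**

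***Index Terms*—Feature selection, $k$-support norm, Kac–Rice formula, minimax problem, sparse logistic regression, stick breaking.**

## I. Introduction

In many uses of logistic regression (LR), one wants to choose in advance how many features the classifier contains. Given examples $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i\in\{\pm1\}$, let $l(\mathbf w)=\sum_i\log(1+e^{-y_i\mathbf w'\mathbf x_i})$. The MSLR model of Tan, Tsang and Wang [1] is

$$\min_{\mathbf d\in\mathcal D}\min_{\mathbf w}\ \frac12\sum_j d_jw_j^2+C\,l(\mathbf w\odot\mathbf d),\qquad \mathcal D=\Big\{\mathbf d:0\le d_j\le1,\ \sum_jd_j\le r\Big\}.\tag{1}$$

Feature $j$ is selected when $d_j>0$. Restricting $\mathbf d$ to be binary gives ridge LR under the constraint $\|\mathbf w\|_0\le r$.

In [1], $r$ is read as a cautious estimate of the number of selected features, and a cutting plane algorithm is motivated by the expectation that few constraints are active. The implementation stops after ten cuts, so it returns at most $10r$ features. This leaves open how many features model (1) itself selects.

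For data in general position the answer lies between $r$ and $r+n-1$; see [2] and [3] for bounds of this type. Sufficient conditions for a binary solution are given in [4]. We know of no result giving the distribution within this range. Our contributions are the following.

1. We find the limit law of the weights, in total variation, for a fixed budget (Theorem 1).
2. We prove a finite-sample law for the number and sizes of the noise weights, whatever the labels and informative features (Theorem 2).
3. We give the number of selected features in closed form for large samples (Theorem 3), and draw consequences for tightness, cutting planes and $\ell_1$-regularized LR (Corollary 1).

Section II sets up the problem, and Section III states the results. Section IV derives an exact density for the solution. Section V concludes, and the appendices prove the three theorems.

## II. Minimax Sparse LR With Noise Features

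### A. Notation and Data

A prime denotes transpose, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $K$ denotes an absolute constant that may change between occurrences. For a standard normal $g$ with density $\varphi$, put $Q(b)=\Pr(|g|>b)$ and $\lambda(b)=2\varphi(b)/Q(b)$. Recall that $b\le\lambda(b)\le b+1/b$.

There are $s$ *informative* features and $m$ *noise* features. The noise features have independent $N(0,1)$ entries and are independent of the labels and the informative features, on which we condition. Let $z_j=(y_ix_{ij})_{i\le n}$. The noise vectors $z_j$ are then independent $N(0,I_n)$.

Throughout, $n\ge2$, $r$ is a positive integer, and

$$\ell=\log\frac m{n+r}$$

exceeds a sufficiently large absolute constant. Theorem 2 needs no further assumption. Theorems 1 and 3 concern two models, in both of which $r_0=r-s\ge1$.

* **Model A:** $s=0$.
* **Model B:** the informative features are standard Gaussian, $y_i=\operatorname{sign}(\mathbf w_*'\mathbf x_i)$ for a fixed $\mathbf w_*$ whose support is the $s$ informative features, and $\log m=o(n)$. The synthetic experiments of [1] generate labels in this way.

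### B. Optimality Conditions

Let $G(\alpha)=\sum_i[\alpha_i\log\alpha_i+(C-\alpha_i)\log(C-\alpha_i)]$, and define the scores $c_j=z_j'\alpha$. By the duality in [1, Prop. 1], $\mathbf d$ is optimal exactly when some $\alpha\in(0,C)^n$ satisfies

$$\nabla G(\alpha)+\sum_jd_jc_jz_j=0,\qquad \mathbf d\in\arg\max_{\mathcal D}\sum_jd_jc_j^2.\tag{2}$$

This $\alpha$ is unique, and $w_j=c_j$ whenever $d_j>0$. Let $\tau$ be the $r$th largest $|c_j|$. Features with $|c_j|>\tau$ have weight one, and those with $|c_j|<\tau$ have weight zero. We call the others *tied*.

Among the noise features, let $A$ be the set with $|c_j|>\tau$ and $F$ the tied set. Write $a=|A|$ and $f=|F|$. Let $R$ be the total noise weight and $k$ the number of selected noise features.

Almost surely, any $n$ noise vectors are linearly independent, and no affine hyperplane contains $n+1$ of them, whatever their signs. Hence $\tau>0$, $\sum_jd_j=r$ and $f\le n$.

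We also use a *reduced problem*. It contains only the noise features, has an integer budget $R$, and replaces $G$ by

$$\Phi(\alpha)=G(\alpha)+\tfrac12\alpha'B\alpha$$

for a fixed $B\succeq0$. Its optimal $\mathbf d$ is almost surely unique, because the tied vectors are linearly independent. If no informative feature is tied in (2), the noise weights solve a reduced problem in which $B$ is the sum of $z_jz_j'$ over the informative features of weight one.

### C. The Chopped Stick

Draw $(x_1,\dots,x_f)$ uniformly from the simplex $\{x_i>0,\ \sum_ix_i=R\}$. Chop $x_i$ into $\lceil x_i\rceil-1$ unit lengths and a remainder $d_i\in(0,1]$. Let $a$ be the total number of unit lengths, and let $\pi_{f,R}$ be the law of $(a,d_1,\dots,d_f)$.

The unit lengths can be assigned to the $f$ pieces in $\binom{a+f-1}{f-1}$ ways. Therefore, on the slice $\sum_id_i=R-a$ with coordinates $d_2,\dots,d_f$, the density of $\pi_{f,R}$ is

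$$\frac{(a+f-1)!}{a!\,R^{f-1}}.\tag{3}$$

The number of breaks will depend on the following parameter. For $\kappa>0$, let $\mu>0$ solve $\mu(1+e^\mu)=C\kappa$, and define

$$p(\kappa)=\frac{\mu}{\mu+1+e^{-\mu}},\qquad \kappa_0=2r_0\log\frac{m}{r_0+n\min(1,Cr_0)},\qquad p=p(\kappa_0).\tag{4}$$

For the proofs, put $\bar\alpha=C/(1+e^\mu)\le C/2$, $h(x)=x(C-x)/C$ and $\Gamma=\kappa+4/C$. The vector $\bar\alpha\mathbf 1$ minimizes $G+\kappa\|\cdot\|^2/2$, and

$$\Gamma\bar\alpha=\mu+\frac4{1+e^\mu}\ge2,\qquad \frac{\kappa}{2\Gamma}\le p(\kappa)=\frac{\kappa h(\bar\alpha)}{1+\kappa h(\bar\alpha)}\le\frac\kappa\Gamma.\tag{5}$$

Differentiation shows that $\log p(\kappa)$ is increasing and 2-Lipschitz in $\log\kappa$.

## III. Number of Selected Features

### A. Exact Limit Law

**Theorem 1:** In Model A or B, let $m\to\infty$ with $r$ fixed. Let $n$ and $C$ vary so that $np$ stays bounded. Then the total variation distance between the law of $(f,a,\mathbf d_F)$ and the law

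$$f-1\sim\operatorname{Bin}(n-1,p),\qquad (a,\mathbf d_F)\mid f\ \sim\ \pi_{f,r_0}$$

tends to zero. With probability tending to one, every informative feature has weight one.

Appendix A contains the proof. Under the limit law, $k=\sum_i\lceil x_i\rceil$, and so

$$\mathbb E[k\mid f]=f\sum_{j=0}^{r_0-1}(1-j/r_0)^{f-1}.$$

The law also has a combinatorial description. For $f\ge2$, the slices in (3) have volumes equal to Eulerian numbers divided by $(f-1)!$ [5]. Comparison with the Bayer–Diaconis formula [6] shows that $r_0+f-k$ is distributed as the number of rising sequences after an $r_0$-way riffle shuffle of $f-1$ cards.

### B. A Finite-Sample Law

Define

$$L=n+r+\log m+\log(1+C)+\sum_{j\ \rm informative}\|z_j\|^2,$$

$$\Delta=\frac f{\sqrt\ell}+\sqrt{f(s+\log L)}+s+\log L.$$

**Theorem 2:** Fix any labels, informative features, $r$ and $C$. With probability at least $1-2/m-1/L$, every solution with $f\ge1$ and $R\ge1/L$ satisfies

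$$\sup_{0\le x<1}\left|\#\{j\text{ noise}:d_j>x\}-\frac{f\,e^{-xf/R}}{1-e^{-f/R}}\right|\le K\Delta.\tag{6}$$

With $\kappa=\sum_{j\ \rm noise}d_jc_j^2/\|\alpha\|^2$, it also satisfies

$$\left|f-\sum_{i=1}^n\frac{\kappa h(\alpha_i)}{1+\kappa h(\alpha_i)}\right|\le K\Delta.\tag{7}$$

Appendix B contains the proof. Thus the nonzero noise weights look like exponential variables of mean $R/f$, capped at one. Taking $x=0$ gives $k=f/(1-e^{-f/R})+O(\Delta)$.

### C. Large-Sample Formula

**Theorem 3:** In Model A or B, let $m\to\infty$ with $C$ bounded above and $m\ge(n+r)^{1+\eta}$ for a fixed $\eta>0$. Assume $np/\log(n+r+\log m)\to\infty$. In Model B, assume also that $np=o(r_0\log m)$. Then, in probability,

$$f=np+o(np),\qquad k=\frac{np}{1-e^{-np/r_0}}+o(np).\tag{8}$$

With probability tending to one, every informative feature has weight one.

Appendix C contains the proof. If $r_0\ll np$, then $k\sim np$. If $r_0\sim np$, then $k$ is about $1.58\,r_0$. If $r_0\gg np$, then $k-r_0\sim np/2$. For fixed $C$ we have $p\to1$, so the excess over the budget is of order $n$.

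**Corollary 1:**

1. Under Theorem 1, the value of (1) equals that of the $\ell_0$-constrained problem with probability $(1-p)^{n-1}+o(1)$. If $n\to\infty$ and $Cnr_0\log m\to2\lambda_0$, this probability tends to $e^{-\lambda_0}$.
2. Under Theorem 3 with $C$ fixed, the cutting plane algorithm of [1] needs at least $(1-o(1))n$ cuts to reach the optimum exactly, with probability tending to one.
3. Under Theorem 3 in Model A, with $r$ and $C$ fixed, $\mathbf w\odot\mathbf d$ lies exactly on the $\ell_1$-regularized LR path with probability tending to one.

*Proof:* 1) By uniqueness, the two values agree exactly when $\mathbf d$ is binary. By Proposition 1 below, this is almost surely the event $f=1$. For the last claim, note that $p\sim C\kappa_0/4$ when $C\kappa_0\to0$.

2) If the cuts attain the optimal value, their convex hull contains the unique optimal $\mathbf d$. The cuts are vertices of $\mathcal D$. By Proposition 1, $\mathbf d$ has a density on a face of dimension $f-1$, so at least $f$ vertices are needed. Now apply (8).

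3) If $a=0$, every selected feature has the largest absolute score, and (2) is the optimality condition for $\|\cdot\|_1+(C/\tau)\,l$. We have $\pi_{f,r}(a\ge1)\le fe^{-(f-1)/r}$. Since $f\sim n$, $\ell\to\infty$ and $\log L=o(n)$, bound (16) in Appendix B gives $\Pr(a\ge1)\to0$. ■

### D. Discussion of Related Work

Minimizing (1) over $\mathbf d$ gives the squared $r$-support norm as a regularizer [7], [8]. The same program is the Boolean relaxation of [4], whose random-design analysis concerns least squares with a budget equal to the true sparsity. Corollary 1 locates the transition to nontightness when there is a surplus budget.

Mean-field theory describes separable regularizers when $m/n$ stays bounded, including regularized LR [9] and the sparsity of the Lasso [10]. Relation (7) is a counterpart of the degrees-of-freedom relations in that theory [11]. Our results allow unbounded $m/n$, and Theorem 1 gives the fluctuations as well. For $m\gg n$, the prediction error of maximum $\ell_1$-margin classifiers is determined in [12].

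For $r=1$, the geometry is that of a Gaussian polytope, whose local scaling limit is studied in [13]. The binomial law is what Steiner's formula suggests for projection onto a nearly spherical polytope. Hypersimplices and factorial weights like those in (3) occur in higher-order Poisson–Delaunay mosaics [14]. Our main tool, the Kac–Rice formula, is classical [15].

## IV. Density of the Solution

We use the Kac–Rice formula in the following form. Let $\omega$ have a density, and let $\Psi(x,\omega)$ be smooth with as many components as $x$. Suppose that its derivative in $(x,\omega)$ is onto at every zero. Then, for Borel $g\ge0$,

$$\mathbb E\sum_{x:\Psi(x,\omega)=0}g(x,\omega)=\int\mathbb E\big[g\,\delta(\Psi)\,|\det\partial_x\Psi|\big]\,dx.\tag{9}$$

Here $\delta(\Psi)$ is the coarea measure on the zero manifold. Identity (9) is the area formula for the projection of this manifold onto $\omega$.

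Consider the reduced problem. Fix $a$, $f$ and $\mathbf d_F$, and write $N=f-1$ and $k=a+f$. Let $\Theta_{a,f}$ be the following law of $\beta=(\beta_j)_{j\in A\cup F}$:

* $b$ is the $k$th largest of $m$ independent absolute standard normals, and $\beta_j=b$ for $j\in F$;
* given $b$, the $\beta_j$ with $j\in A$ are independent absolute standard normals conditioned to exceed $b$.

With sums over $A\cup F$, define

$$\rho=\|\alpha\|,\qquad u=\alpha/\rho,\qquad \kappa=\sum d_j\beta_j^2,\qquad \sigma^2=\sum d_j^2\beta_j^2,$$

$$H=\nabla^2\Phi(\alpha),\qquad t=\nabla\Phi(\alpha)+\kappa\alpha,\qquad \zeta=t/(\sigma\rho),$$

$$\gamma_\nu(t)=(2\pi\nu^2)^{-(n-1)/2}e^{-\|t\|^2/(2\nu^2)}.$$

Write $z_j=\beta_ju+\xi_j$, with independent standard Gaussian $\xi_j\in u^\perp$. Label $F$ as $\{1,\dots,f\}$, let $D$ have columns $z_j-z_1$ for $2\le j\le f$, and put $M=H+\sum d_jz_jz_j'$. Finally, let

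$$W=\det M\,\det(D'M^{-1}D)=\det(D'D)\,\det(M|_{D^\perp}).\tag{10}$$

The second form shows that $W$ is monotone in $M$. Let $\overline W$ be its mean given $\sum d_j\beta_j\xi_j=-t/\rho$.

**Proposition 1:** On the event that $f$ features are tied, the law of $(a,\mathbf d_F)$ has the following density with respect to $\pi_{f,R}$:

$$q=\frac1{f!}\,\mathbb E_{\Theta_{a,f}}\big[(Rb\lambda(b))^N\,\mathcal I\big],\qquad \mathcal I=\int\delta(u't)\,\gamma_{\sigma\rho}(t)\,\overline W\,d\alpha.\tag{11}$$

Any nonnegative function of $(\alpha,\beta,\mathbf d)$ may be inserted on both sides, where $\beta_j=|c_j|/\rho$ at the solution.

*Proof:* Fix $A$ and $F$. By symmetry, take the selected scores to be positive and multiply by $2^k$. Apply (9) with unknowns $(\alpha,d_2,\dots,d_f)$ and

$$\Psi=\Big(\nabla\Phi(\alpha)+\sum d_jz_jz_j'\alpha,\ \ D'\alpha\Big).$$

The derivative is onto. Indeed, the $\xi_j$ vary the part of the first component orthogonal to $u$, scaling $\alpha$ varies its radial part while preserving the ties, and the tied $\beta_j$ vary the second component.

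At a zero,

$$|\det\partial_x\Psi|=\left|\det\begin{pmatrix}M&\rho bD\\D'&0\end{pmatrix}\right|=(\rho b)^NW.$$

The second component of $\Psi$ contributes $\rho^{-N}\prod_{j=2}^f\delta(\beta_j-\beta_1)$. The first equals $t+\rho\sum d_j\beta_j\xi_j$, so it contributes $\delta(u't)\gamma_{\sigma\rho}(t)$ and the conditioning in $\overline W$. The other features have absolute scores below the threshold with probability $(1-Q(b))^{m-k}$.

After summing over $A$ and $F$, the weight multiplying $b^N\mathcal I$ is

$$\frac{m!}{a!\,f!\,(m-k)!}\,(2\varphi(b))^f(1-Q(b))^{m-k}\prod_{j\in A}2\varphi(\beta_j)\mathbf 1_{\beta_j>b}.\tag{12}$$

This is the density of $\Theta_{a,f}$ times $\lambda(b)^N(k-1)!/(a!f!)$. The solution is unique, so expected counts are probabilities. Dividing by (3) gives (11). In particular, the tied weights are almost surely positive, and $a+f$ is indeed the number of selected features. ■

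## V. Conclusion

Among many Gaussian noise features, the budget of MSLR is divided like a randomly broken stick whose pieces are then chopped into unit lengths. The number of pieces is an effective number of examples, given by (7). In the regimes of Theorem 3 with fixed $C$, the model selects about $n$ features even when $r\ll n$, so a small feature set must come from stopping the cutting plane algorithm early.

The relative error in Theorem 2 decays only as $\ell^{-1/2}$, and we have not tested the formulas numerically at moderate $m$. For $r\le s$, Theorem 2 applies, but we have no closed form for $f$ and $R$. Correlated noise features also remain open.

## Appendix A: Proof of Theorem 1

Consider first the reduced problem with $R=r_0$ and $B=\sum_{j\ \rm informative}z_jz_j'$. By (5), $n\min(1,Cr_0)=O(np)=O(1)$, so $\kappa_0\sim2r_0\log m$.

In Model B, boundedness of $np$ forces $C=O(1/(n\log m))$. The largest absolute row sum $\|B\|_\infty$ is $O(n\sqrt{\log n})$ with probability tending to one. In both models we may therefore assume $C\|B\|_\infty\to0$.

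It suffices to prove, for each fixed $(f,a,\mathbf d_F)$, that

$$q\ge\Pr\{\operatorname{Bin}(n-1,p)=N\}-o(1).\tag{13}$$

Indeed, these binomial laws are tight, so dominated convergence shows that the integrated shortfall of $q$ tends to zero. That integral is the total variation distance. We may assume $N\le n-1$.

*Step 1: Scores.* With $\Theta_{a,f}$-probability tending to one, all $\beta_j\sim\sqrt{2\log m}$. Fix such a $\beta$. Then

$$\kappa\sim\kappa_0\sim Rb\lambda(b),\qquad \hat p:=p(\kappa)\sim p,\qquad \sigma^2\le\kappa.$$

*Step 2: Change of variables.* The map $\psi(\alpha)=\nabla\Phi(\alpha)+\kappa\alpha$ is a bijection from $(0,C)^n$ to $\mathbb R^n$ with a $1/\Gamma$-Lipschitz inverse. Let $\alpha^0=\psi^{-1}(0)$ and $u_0=\alpha^0/\|\alpha^0\|$. Since $\|B\alpha^0\|_\infty=o(1)$, we have $\alpha_i^0\sim\bar\alpha$ uniformly in $i$.

Fix $K_1>2$ and put $\varepsilon=2K_1\sigma\sqrt n/\Gamma$. By (5),

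$$\varepsilon\sqrt n=O(np/\sqrt\kappa)\to0.$$

For $\|x\|\le2K_1\sigma\sqrt n$, the map $\alpha\mapsto\psi^{-1}(\|\alpha\|x)$ is an $\varepsilon$-contraction. Its fixed point $\alpha(x)$ satisfies $t=\rho x$ and $\|\alpha-\alpha^0\|\le\varepsilon\rho=o(\bar\alpha)$. Consequently, all eigenvalues of $H^{-1}$ are $(1+o(1))h(\bar\alpha)$.

Differentiation gives $(H+\kappa I-xu')\,d\alpha=\rho\,dx$. Hence

$$\delta(u't)\gamma_{\sigma\rho}(t)\,d\alpha=(1+o(1))\,\frac{\delta(u'x)\gamma_\sigma(x)\,dx}{\det(H+\kappa I)}.$$

Also $\|\partial u/\partial x\|\le2/\Gamma$, so $x\mapsto u'x$ has gradient $u_0+O(\varepsilon)$. For each $v\perp u_0$ with $\|v\|\le K_1\sigma\sqrt n$, this function therefore vanishes at a point $x=v+O(\varepsilon\|v\|)u_0$. There $\gamma_\sigma(x)\sim\gamma_\sigma(v)$, because $n\varepsilon^2\to0$. We obtain

$$\mathcal I\ge(1-o(1))\int_{v\perp u_0,\ \|v\|\le K_1\sigma\sqrt n}\gamma_\sigma(v)\,\frac{\overline W}{\det(H+\kappa I)}\,dv.\tag{14}$$

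*Step 3: Determinant.* Put $\bar z=\kappa^{-1}\sum d_j\beta_jz_j=u-x/\kappa$. By Cauchy–Schwarz, $M\succeq M_1:=H+\kappa\bar z\bar z'$. Since $\|\bar z\|\ge1$ and $n\hat p$ is bounded,

$$\frac{\det M_1}{\det(H+\kappa I)}\ge(1-o(1))(1-\hat p)^{n-1}.$$

On $u^\perp$, the Sherman–Morrison formula bounds the quadratic form $M_1^{-1}$ below by

$$(1-o(1))\,h(\bar\alpha)\,(1-\hat p\|x\|^2/\kappa^2)\,I.$$

Here $\hat p\|x\|^2/\kappa^2=O(np/\kappa)\to0$. The columns of $D$ lie in $u^\perp$, so

$$\frac W{\det(H+\kappa I)}\ge(1-o(1))\,\kappa^{-N}\hat p^{N}(1-\hat p)^{n-1-N}\det(D'D).$$

The conditioning shifts $D$ by $x$ times a fixed row vector. By Cauchy–Binet and rotation invariance, the conditional mean of $\det(D'D)$ is $A_0+A_1\|x\|^2$, with $A_0,A_1\ge0$ independent of $u$. Its Gaussian average is the unconditional Wishart mean

$$f\,\frac{(n-1)!}{(n-1-N)!}=f!\binom{n-1}N.$$

We have $\|x\|\ge\|v\|$, and by Markov's inequality the ball in (14) retains a fraction at least $1-2/K_1^2$ of this average. Substitute into (11), use $n|\hat p-p|\to0$, and let $K_1\to\infty$. This proves (13).

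*Step 4: Informative features.* The configurations used above already carry probability $1-o(1)$. Thus $\|u-\mathbf 1/\sqrt n\|\to0$ and $b\sim\sqrt{2\log m}$ in probability. In Model B, an informative feature then has

$$|z_j'u|=\sqrt n\,\big(\sqrt{2/\pi}\,|w_{*j}|/\|\mathbf w_*\|+o(1)\big)>b.$$

So the reduced solution, extended by unit informative weights, is the unique solution of (2). ■

## Appendix B: Proof of Theorem 2

### A. Ranges of the Variables

The sets $\{z:|z'u|>b\}$ have VC dimension $O(n)$. Hence there is an event $\mathcal G$, of probability at least $1-2/m$, on which:

* their empirical measures over the noise vectors are uniformly within $K\sqrt{(n+\log m)/m}$ of $Q(b)$;
* every noise vector has $\|z_j\|^2\le2n+8\log m$.

At a solution, fewer than $r$ absolute scores exceed $\tau=b\rho$. So on $\mathcal G$ we have $Q(b)\le Ke^{-\ell/3}$. When $R\ge1/L$, it follows that

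$$\begin{gathered}b^2\ge\ell/2,\qquad \beta_j^2\le8L,\qquad L^{-1}\le\kappa\le8L^2,\qquad L^{-2}\le\sigma\le\kappa,\\ \min\{C/4,\,1/(9L^2)\}\le\rho\le C\sqrt n.\end{gathered}\tag{15}$$

For the lower bound on $\sigma$, use $\sigma\ge bR/\sqrt k$ and $k\le L$. For that on $\rho$, note that $\rho\le1/(9L^2)$ and (2) imply $\|\nabla G(\alpha)\|\le1$, and hence $\alpha_i\ge C/4$.

Let $T=\operatorname{tr}\,\kappa(H+\kappa I)^{-1}$. For a closed set $V\subset\mathbb R^n$, let

$$V^+=\{(\zeta+v)/c:\ \zeta\in V,\ \|v\|\le2,\ 1\le c\le1+1/n\},$$

and let $\mathcal N(V^+)$ be its standard Gaussian measure.

### B. Two Lemmas

**Lemma 1:** Under (15), for $|\theta|\le1$,

$$\overline W\le L^K(1+\|\zeta\|)^Ke^{Kf/\ell}\,f!\,\kappa^{-N}\det(H+\kappa I)\,e^{-\theta N+(e^\theta-1)T}.$$

*Proof:* First let the selected columns form an unconditioned Gaussian matrix $Z$, keeping $H$ and $\mathbf d$ fixed. In (10), we may replace the tied columns in $M$ by their average, which is independent of $D$. The column covariance of $D$ has determinant $f$.

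Let $e_i$ denote the elementary symmetric polynomials, applied to eigenvalues for a matrix. For independent standard Gaussian vectors $g_j$, Cauchy–Binet gives

$$\mathbb E\det\Big(H+\sum_j\omega_jg_jg_j'\Big)=\det H\sum_ii!\,e_i(\omega)\,e_i(H^{-1}).$$

Since $W$ is the coefficient of $x^N$ in $\det(M+xDD')$,

$$\mathbb EW=f\det H\sum_i(N+i)!\,e_i(\omega)\,e_{N+i}(H^{-1}),$$

where $\omega$ consists of $a$ ones and the entry $(R-a)/f$. Now $e_i(\omega)\le R^i/i!$, and $e_j(H^{-1})\det H\le x^{-j}\det(H+xI)$ for $x>0$. For $x>R$, summing the series gives

$$\mathbb EW\le f!\,x^{-N}\det(H+xI)\,(1-R/x)^{-f}.$$

Take $x=e^\theta\kappa$. Then $R/x\le e/b^2\le2e/\ell$ and $\det(H+xI)\le\det(H+\kappa I)e^{(e^\theta-1)T}$.

It remains to restore the conditioning. Hold the unit vectors $u$ and $v=(d_j\beta_j)_j/\sigma$ fixed, and write

$$Z=u\tilde\beta'-\tilde\zeta v'+(I-uu')Z(I-vv').$$

The pair $(\tilde\beta,\tilde\zeta)$ is standard Gaussian in $\mathbb R^k\times u^\perp$ and is independent of the last term. Each minor of $H^{-1/2}Z$ is affine in $\tilde\beta$ and affine in $\tilde\zeta$, and $W$ is a quadratic form in these minors. Thus $P=\mathbb E[W\mid\tilde\beta,\tilde\zeta]$ is a nonnegative polynomial of degree at most four in at most $2L$ variables.

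Expansion in Hermite polynomials and Cauchy–Schwarz give

$$\overline W=P(\beta,\zeta)\le K(L+\|\beta\|^2+\|\zeta\|^2)^2\,\|P\|_{L_2}.$$

Gaussian $L_1$ and $L_2$ norms of polynomials of bounded degree are equivalent, with constants independent of the dimension [16, Ch. 5]. Hence $\|P\|_{L_2}\le K\,\mathbb EW$. ■

**Lemma 2:** Let $S\succeq0$, suppose $\|S\|,\|B\|\le10L^2$, and put $\chi(\alpha)=\alpha'\nabla G(\alpha)+\alpha'S\alpha$. Let $\Omega$ be a Borel subset of $\{\chi=0\}$. On $\Omega$, suppose that $\kappa=-\alpha'\nabla\Phi(\alpha)/\rho^2$, $\rho$ and a given Borel function $\sigma$ obey (15), and that $\zeta\in V$. Then, for any absolute constant $K_2$,

$$\int_\Omega\rho\,\delta(\chi)\,\gamma_{\sigma\rho}(t)\,(1+\|\zeta\|)^{K_2}\det(H+\kappa I)\,d\alpha\le L^K\mathcal N(V^+)^{1/2}.$$

The same holds within a linear subspace, with gradients, Hessians and Gaussian measures taken in that subspace.

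*Proof:* Write $\nu=\sigma\rho$. By (15), we can split $\Omega$ into at most $L^K$ pieces, each with constants $\kappa_*,\nu_*$ such that

$$\kappa\le\kappa_*\le\kappa+\sigma,\qquad \nu\le\nu_*\le(1+1/n)\nu.$$

Work on one piece. The function $\chi$ is convex, because $x\log(x/(C-x))$ is. Let $\hat n=\nabla\chi/\|\nabla\chi\|$. By monotonicity of gradients and of outer normals, the map

$$(\alpha,x)\mapsto\nabla\Phi(\alpha)+\kappa_*\alpha+x\hat n,\qquad \chi(\alpha)=0,\quad x\ge0,$$

is injective. Its Jacobian $J$ is at least the determinant of $H+\kappa_*I$ on the tangent space.

Put $E=\alpha'\nabla\chi=\alpha'(H+\kappa I)\alpha>0$. By Cauchy–Schwarz and $\kappa_*\le2\kappa$,

$$J\ge\det(H+\kappa_*I)\ \hat n'(H+\kappa_*I)^{-1}\hat n\ge\det(H+\kappa I)\,\frac{E}{2\|\nabla\chi\|^2}.$$

With $H_G=\nabla^2G$, we have $\nabla\chi=t-\kappa\alpha-B\alpha+2S\alpha+H_G\alpha$. Moreover,

$$E\ge\rho^2/L,\qquad E\ge\alpha'H_G\alpha\ge\rho,\qquad \|H_G\alpha\|\le n+\alpha'H_G\alpha/C.$$

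These give $\rho\|\nabla\chi\|\le L^K(1+\|\zeta\|)E$, and therefore

$$\frac{\rho\det(H+\kappa I)}{\|\nabla\chi\|}\le L^K(1+\|\zeta\|)\,J.$$

For $0\le x\le\nu/(1+\|\zeta\|)$, write the image of $(\alpha,x)$ as $\nu_*\zeta_*$. Then $\zeta_*\in V^+$ and $\|\zeta\|\le2\|\zeta_*\|+2$. Since $t\perp\alpha$, also $\|\zeta_*\|^2\le\|\zeta\|^2+4$. So the $N(0,\nu_*^2I)$ density at the image is at least $\gamma_\nu(t)/(K\nu)$.

Average over this range of $x$ and change variables. The integral over the piece is at most

$$L^K\int_{V^+}(1+\|\zeta_*\|)^K\,d\mathcal N(\zeta_*),$$

and Cauchy–Schwarz gives the claim. In a subspace the argument is unchanged, since projection cannot increase the norms of the terms of $\nabla\chi$. ■

### C. No Informative Feature Is Tied

Each informative feature is above the threshold, below it, or tied with one of two signs. Fix one of these $4^s$ patterns.

If it has no ties, the noise weights solve a reduced problem. Apply Lemma 1 in (11), and then Lemma 2 for fixed $\beta$ with $S=B+\kappa I$. Note that $\delta(u't)=\rho\,\delta(\chi)$ and $(\lambda(b)/b)^N\le e^{2f/\ell}$. For each value of $f$, each Borel condition $\mathcal E$ on $(a,\mathbf d_F,\beta)$ and each $|\theta|\le1$, we get

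$$\begin{aligned}&\mathbb E\Big[\mathbf 1_{\mathcal G,\ |F|=f,\ \mathcal E,\ \zeta\in V}\ \Big(\frac{\kappa}{Rb^2}\Big)^{N}e^{\theta N-(e^\theta-1)T}\Big]\\&\qquad\le L^Ke^{Kf/\ell}\,(\pi_{f,R}\otimes\Theta)(\mathcal E)\ \mathcal N(V^+)^{1/2}.\end{aligned}\tag{16}$$

The factor $\kappa/(Rb^2)$ is at least one and may be dropped.

### D. Some Informative Features Are Tied

Flip the signs of these features so that their scores are positive. Then $\alpha$ lies in the fixed subspace $U$ on which those scores agree. Project (2) onto $U$. The noise vectors remain standard Gaussian there, and the tied informative vectors have a common projection $z_0$.

Let $B_1$ be the sum of $z_jz_j'$ over the informative features above the threshold, and let $r_1$ be the budget they leave. The vector $z_0$ has total weight $r_1-R\ge0$, so put $B=B_1+(r_1-R)z_0z_0'$.

Apply (9) with unknowns $\alpha\in U$ and all $f$ tied noise weights. The computation of Proposition 1 goes through with three changes:

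* $D$ has the $f$ columns $z_j-z_0$ for $j\in F$, so $N=f$;
* $b=z_0'u$ is a function of $\alpha$ and is no longer integrated separately;
* the radial equation is $\chi=0$, with $S=B_1+(r_1-a)z_0z_0'+(\sum_A\beta_j^2)I$.

The integrand is (12) times $b^f\rho\,\delta(\chi)\gamma_{\sigma\rho}(t)\overline W$.

Because $\binom mkQ(b)^k(1-Q(b))^{m-k}\le1$, expression (12) is at most

$$\frac{k!}{a!\,f!}\,\lambda(b)^f\prod_{j\in A}\frac{2\varphi(\beta_j)\mathbf 1_{\beta_j>b}}{Q(b)}.$$

The product is at most $K$ times its value with $b$ rounded down to a multiple of $L^{-2}$. Summing over the possible rounded values bounds it by a function of $\beta_A$ alone, whose integral is at most $L^K$.

Lemma 1 applies with $N=f$ and with $(f+1)!$ in place of $f!$. To see this, keep $H$ fixed and regard $z_0$ as one more tied Gaussian column, of weight zero, conditioned on its value. The polynomial $P$ then has degree at most six, and $\|z_0\|^2\le L$.

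Now apply Lemma 2 for fixed $(\beta_A,\mathbf d_F)$. With the factor $e^{\theta N-(e^\theta-1)T}$ inserted, the expected density of solutions in $\mathbf d_F$ is at most

$$L^Ke^{Kf/\ell}\,\frac{k!}{a!\,R^f}.$$

The last fraction is $k/R$ times (3). Integrating over $1/L\le R\le r$ gives, for any Borel condition $\mathcal E$ on $(a,\mathbf d_F)$,

$$\mathbb E\sum_{\rm solutions}\mathbf 1_{\mathcal G,\ |F|=f,\ R\ge1/L,\ \mathcal E}\ e^{\theta N-(e^\theta-1)T}\le L^Ke^{Kf/\ell}\sup_R\pi_{f,R}(\mathcal E).\tag{17}$$

Here solutions are counted by their values of $(\alpha,\mathbf d_F)$.

### E. Completion of the Proof

Under $\pi_{f,R}$, the $x_i$ are independent exponentials of mean $R/f$, conditioned to sum to $R$. For $f\ge2$, the density of either half of them is at most $K$ times its unconditioned density. This follows by comparing the two gamma densities with Stirling's formula.

Without the conditioning, the remainders are independent, with

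$$\Pr(d_i\le x)=\frac{1-e^{-xf/R}}{1-e^{-f/R}},\qquad \mathbb E(1-d_i)=\frac1{1-e^{-f/R}}-\frac Rf.$$

The count in (6) equals $R+\sum_F(1-d_i)-\#\{i\in F:d_i\le x\}$. Apply the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities to each half. They show that the left side of (6) exceeds $K\sqrt{fY}$ with $\pi_{f,R}$-probability at most $Ke^{-Y}$, for all $Y\ge1$. The case $f=1$ is trivial.

Take $Y=K_3(f/\ell+s+\log L)$ with $K_3$ a large absolute constant. Bounds (16) and (17) with $\theta=0$, summed over $f\le n$ and all patterns, prove (6).

Next take $\theta=\pm\min(1,\sqrt{Y/f})$. The same bounds and Markov's inequality give

$$\theta N-(e^\theta-1)T\le Y$$

for both signs. Hence $|T-f|\le K(\sqrt{fY}+Y)\le K\Delta$. The matrix $B$ has rank at most $s$, and $U$ has codimension at most $s$. By eigenvalue interlacing, $T$ differs from the sum in (7) by at most $2s$. For large $K_3$, the total exceptional probability within $\mathcal G$ is at most $1/L$. ■

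## Appendix C: Proof of Theorem 3

Consider the reduced problem of Appendix A. The proof of Theorem 2 gives (6), (7) and (16) for it. All statements below hold with probability tending to one, and implicit constants may depend on $\eta$ and $s$.

By (15), $\kappa\ge r_0\ell/2\gtrsim\kappa_0$, so $p(\kappa)\gtrsim p$. In Model B, $\|B\|=O(n)$, and (5) with $np=o(r_0\log m)$ gives $\|B\|=o(\Gamma)$. In both models, $\log L=o(np)$.

*Step 1: The vector $\zeta$.* The prefactor in (16) is $e^{o(n)}$. So $\zeta$ avoids any fixed closed set $V$ for which $\mathcal N(V^+)$ is exponentially small in $n$. Gaussian tail bounds then give

$$\mathbf 1'\zeta=o(n),\qquad \|\zeta\|^2\le4n,\qquad \#\{i:\zeta_i>1/2\}\ge n/10.\tag{18}$$

*Step 2: The vector $\alpha$.* Let $g$ be the inverse of $x\mapsto\log(x/(C-x))+\kappa x$. It is increasing and $1/\Gamma$-Lipschitz, with $g(0)=\bar\alpha$. By (5), the derivative of $g^{-1}$ is at most $3\Gamma$ on $[\bar\alpha,3C/4]$. Hence

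$$g(x)-\bar\alpha\ge\min\{x/(3\Gamma),\,C/4\}\qquad(x\ge0).$$

Put $\tilde\alpha_i=g(\sigma\rho\zeta_i)$ and $\varepsilon=\min(\sigma\rho/\Gamma,\,C)$. Every term $\zeta_i(\tilde\alpha_i-\bar\alpha)$ is nonnegative, so (18) yields

$$\|\tilde\alpha-\bar\alpha\mathbf 1\|\le2\varepsilon\sqrt n,\qquad \zeta'(\tilde\alpha-\bar\alpha\mathbf 1)\ge\varepsilon n/60.$$

Since $\alpha_i=g(t_i-(B\alpha)_i)$, we have $\|\alpha-\tilde\alpha\|=o(\rho)$. This implies $\rho=O((\bar\alpha+\varepsilon)\sqrt n)$. The radial equation now gives

$$0=\zeta'\alpha\ge\varepsilon n/60-o(n)(\bar\alpha+\varepsilon).$$

Therefore $\varepsilon=o(\bar\alpha)$, and

$$\|\alpha-\bar\alpha\mathbf 1\|=o(\bar\alpha\sqrt n).\tag{19}$$

The function $h$ is 1-Lipschitz and $h(\bar\alpha)\ge\bar\alpha/2$. Thus

$$\left|\frac{\kappa h(\alpha_i)}{1+\kappa h(\alpha_i)}-p(\kappa)\right|\le2p(\kappa)\,\frac{|\alpha_i-\bar\alpha|}{\bar\alpha}.$$

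By (19), the sum in (7) is $(1+o(1))\,np(\kappa)$. As $np(\kappa)\gg\log L$ and $\ell\to\infty$, we conclude that $f\sim np(\kappa)\gg\log L$.

*Step 3: The value of $\kappa$.* For such $f$, the prefactor in (16) is $e^{o(f)}$. The factor $(\kappa/(Rb^2))^N$ on the left then forces $\kappa\sim r_0b^2$.

Define $b_k$ by $mQ(b_k)=k$. Binomial tail bounds give $\Theta_{a,f}(|b-b_k|\ge1)\le2e^{-k}\le2e^{-f}$. Another use of (16) shows that $|b-b_k|<1$, and so

$$\kappa\sim2r_0\log(m/k).$$

Since $k\le n+r$, this gives $\kappa\asymp\kappa_0$, and hence $k\asymp r_0+np$. By (5), $r_0+np$ is within a factor $O(\log m)$ of $r_0+n\min(1,Cr_0)$. Thus $\kappa\sim\kappa_0$ and $f\sim np$.

The function $f\mapsto f/(1-e^{-f/r_0})$ is 1-Lipschitz, so (6) proves (8) for the reduced problem. Finally, (19) gives $\|u-\mathbf 1/\sqrt n\|\to0$, and $b=O(\sqrt{\log m})$. Step 4 of Appendix A transfers the result to (1). ■
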